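\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\EE}{\mathbb E}
\newcommand{\hM}{\widehat M}
\newcommand{\hO}{\widehat\Omega}

\title{Tensor Graphical Model:\\ A Short Proof of One-Iteration Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of sparse precision matrices in the tensor normal model. Lyu, Sun, Wang, Liu, Yang and Cheng showed that one iteration of their alternating graphical lasso, Tlasso, estimates the $k$-th precision matrix at the rate $\sqrt{m_k(m_k+s_k)\log m_k/(nm)}$ in Frobenius norm. We give a short proof of this theorem by reading the optimality equation of each update in the positive semidefinite order. The penalty is controlled by the Cauchy--Schwarz inequality, the noise by the spectral norm of a weighted Wishart matrix, and the reuse of the sample by monotonicity. The proof needs no expansion of the likelihood, no localization, and no splitting of the error along the support. It also removes the lower bound on the tuning parameter and extends to growing dimensions.
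\end{abstract}

\section{Introduction}

Brain images, multi-tissue gene expression profiles and records of user activity are naturally stored as tensors. A common model for such data is a Gaussian distribution whose precision matrix is a Kronecker product of $K$ sparse factors $\Omega_1^*,\ldots,\Omega_K^*$, one for each mode. The penalized negative log-likelihood is convex in each factor but not jointly. The Tlasso algorithm of \cite{sun2015,lyu} therefore updates the factors in turn, each by a graphical lasso.

Suppose that there are $n$ observations, that $\Omega_k^*$ has dimension $m_k$ and $s_k$ nonzero off-diagonal entries, and that $m=\prod_k m_k$. The main result of Lyu et al.\ \cite[Theorem 3.5]{lyu} states that one pass through the modes gives
\begin{equation}\label{eq:rate}
\|\hO_k-\Omega_k^*\|_F=O_P(r_k),\qquad
r_k:=\sqrt{\frac{m_k(m_k+s_k)\log m_k}{nm}}.
\end{equation}

In this paper we derive \eqref{eq:rate} directly from the optimality equation $\hM^{-1}=S+m_k\lambda_kZ$ of an update $\hM$. Here $S$ is a weighted sample covariance, $\lambda_k$ is the tuning parameter, and $Z$ has entries in $[-1,1]$. The model is normalized by $\|\Omega_k^*\|_F=1$. With $\Sigma_k^*=(\Omega_k^*)^{-1}$, the Cauchy--Schwarz inequality then gives
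\[
\pm Z\preceq\sqrt{m_k+s_k}\;\Sigma_k^*,
\]
and the prescribed tuning makes $m_k\lambda_k\sqrt{m_k+s_k}=O(r_k)$. The matrix $S$ is close to a multiple of $\Sigma_k^*$ in the same order. Hence so is $\hM^{-1}$, and it remains only to invert and normalize.

One feature of the original statement needs attention. It assumes both unit Frobenius norm and uniformly bounded eigenvalues. Together these force every $m_k$ to be bounded, although the result is meant for large $m_k$. We prove the statement as it stands (Theorem~\ref{thm:main}) from a result that drops the eigenvalue bounds and allows arbitrary dimensions (Theorem~\ref{thm:general}). For completeness we also give a short proof of what the original argument yields if one drops the normalization instead (Theorem~\ref{thm:unnormalized}).

\subsection{Related Work and Contribution}

The closest work is \cite{lyu} and its conference version \cite{sun2015}. Their proof computes a population update and establishes entrywise concentration of $S$. It then follows the method of Rothman et al.\ \cite{rothman}: expand the log-determinant, split the linear and penalty terms along the support, and show that curvature dominates on a small sphere. Our proof of the main theorem replaces these steps by the inequality above and a standard spectral norm bound. The proof in \cite{lyu} is also written only for the first update, whose weights are nonrandom. Later updates use weights computed from the same sample, and monotonicity handles this dependence in one line.

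Local minimizers of the penalized likelihood are studied in \cite{leng,he2014}. Sun and Khare \cite{khare} report gaps in those analyses and give a new boundary argument for $K=2$. Min et al.\ \cite{min} obtain the rate \eqref{eq:rate} for a variant that estimates the modes separately, and Liu et al.\ \cite{liu} adapt that variant to elliptical data. Franks et al.\ \cite{franks} and He and Cheng \cite{hecheng} use geodesic convexity to bound the relative error of the unpenalized maximum likelihood estimator without eigenvalue assumptions. We share their use of relative spectral error, but use none of their results.

Our tools are classical. Two-sided comparison in the semidefinite order is the metric of Thompson \cite{thompson}. Its behavior under inversion and positive maps is standard in the study of matrix iterations and operator scaling \cite{sra,idel}. The view of the graphical lasso as an entrywise bounded perturbation of $S$ appears in \cite{banerjee}, and the net argument is the usual one \cite{vershynin}. Our contribution is the observation that, under the normalization and tuning of Tlasso, these facts already prove the theorem. The complementary Theorem~\ref{thm:unnormalized} pairs the optimality equation with the error, as Sun et al.\ \cite{suntan} do, with an exact identity in place of their localization.

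\medskip
\noindent{\bf Notation:}
We write $\|A\|_2$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_1$ for the spectral, Frobenius, entrywise maximum and entrywise $\ell_1$ norms. The quantity $\|A\|_{1,\mathrm{off}}$ omits the diagonal. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Asymptotic statements refer to any sequence of models in which $K$ and the constants in the conditions are fixed. The sample size, the dimensions $m_k\ge2$ and the parameters may all vary.

\medskip
\noindent{\bf Organization:}
\S\ref{sec:model} describes the model and the algorithm, \S\ref{sec:theory} states the results, and \S\ref{sec:discussion} discusses their scope. Proofs are in the supplementary material. The main theorem uses only \S\ref{sec:proofs} and \S\ref{sec:lemmas}.

\section{Tensor Graphical Model}\label{sec:model}

This section records three rules for the semidefinite order and recalls the setting of \cite{lyu}.

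\subsection{Preliminary}

Let $r\to0$ be a nonrandom positive sequence. For random positive semidefinite matrices $A$ and $B$, write $A\approx B$ (at rate $r$) if, with probability tending to one,
\[
(1-\varepsilon)B\preceq A\preceq(1+\varepsilon)B
\qquad\text{for some random }0\le\varepsilon=O_P(r).
\]
\begin{itemize}
\item[(R1)] The relation is transitive. It is preserved by Kronecker products of a fixed number of factors, and by inversion when $B\succ0$.
\item[(R2)] It is preserved by any map $W\mapsto\sum_iX_iWX_i^\top$, even if the $X_i$ depend on $A$ and $B$.
\item[(R3)] If $A\approx B$ and $\|B\|_F=1$, then $\|A-B\|_F=O_P(r)$ and $A/\|A\|_F\approx B$.
\end{itemize}
Rules (R1) and (R2) hold because $0\preceq A\preceq B$ implies $XAX^\top\preceq XBX^\top$ and $A\otimes C\preceq B\otimes C$ for $C\succeq0$, and also $B^{-1}\preceq A^{-1}$ when $A\succ0$. For (R3), take an orthonormal eigenbasis $(u_a)$ of $A-B$. Then
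\[
\|A-B\|_F^2=\sum_a\big(u_a^\top(A-B)u_a\big)^2
\le\varepsilon^2\sum_a(u_a^\top Bu_a)^2\le\varepsilon^2\|B\|_F^2.
\]
In particular $\|A\|_F=1+O_P(r)$, which gives the second assertion.

\subsection{Statistical Model}

We observe independent tensors $\mathcal T_1,\ldots,\mathcal T_n\in\mathbb R^{m_1\times\cdots\times m_K}$ with $\mathrm{vec}(\mathcal T_i)\sim\mathrm N(0,\Sigma_K^*\otimes\cdots\otimes\Sigma_1^*)$. As in \cite{lyu}, the precision matrices $\Omega_k^*=(\Sigma_k^*)^{-1}$ satisfy
\begin{equation}\label{eq:norm}
\|\Omega_k^*\|_F=1,\qquad k=1,\ldots,K.
\end{equation}
For a given mode $k$, put $N_k=nm/m_k$ and let $X_i\in\mathbb R^{m_k\times(m/m_k)}$ be the matrix whose columns are the mode-$k$ fibers of $\mathcal T_i$. With Kronecker products taken in decreasing order of the index, the model says that
\begin{equation}\label{eq:unfold}
X_i=(\Sigma_k^*)^{1/2}\,G_i\,\Big(\bigotimes_{j\ne k}\Sigma_j^*\Big)^{1/2},
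\end{equation}
where the entries of $G_1,\ldots,G_n$ are independent standard normal variables.

\subsection{Estimation}

Given positive definite weights $\Omega_j$ for $j\ne k$, the update of mode $k$ is
\begin{equation}\label{eq:update}
\hM=\argmin_{\Omega\succ0}\big\{\tr(S\Omega)-\log\det\Omega+m_k\lambda_k\|\Omega\|_{1,\mathrm{off}}\big\},
\qquad
S=\frac1{N_k}\sum_{i=1}^nX_i\Big(\bigotimes_{j\ne k}\Omega_j\Big)X_i^\top.
\end{equation}

\noindent{\bf Algorithm 1} (Tlasso with one iteration). Start from positive definite $\Omega_1^{(0)},\ldots,\Omega_K^{(0)}$. For $k=1,\ldots,K$, solve \eqref{eq:update} with the weights $\hO_j$ for $j<k$ and $\Omega_j^{(0)}$ for $j>k$, and set $\hO_k=\hM/\|\hM\|_F$.

\medskip
Almost surely, $S$ is positive semidefinite with positive diagonal. For such $S$ and $\lambda_k>0$, the minimizer exists, is unique, and is characterized by the first-order condition \cite[Lemma 3]{ravikumar}
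\begin{equation}\label{eq:kkt}
\hM^{-1}=S+m_k\lambda_kZ,\qquad Z=Z^\top,\quad\|Z\|_\infty\le1,
\end{equation}
where $Z$ has zero diagonal and $Z_{ab}=\sign(\hM_{ab})$ whenever $a\ne b$ and $\hM_{ab}\ne0$.

\section{Theory of Statistical Optimization}\label{sec:theory}

We first bound the error in arbitrary dimensions and deduce the theorem of \cite{lyu}. We then give two complementary results on growing dimensions.

\subsection{Estimation Error in Frobenius Norm}

\begin{condition}[Tuning]\label{con:tuning}
There is a constant $C_2$ with $0<\lambda_k\le C_2\sqrt{\log m_k/(nmm_k)}$ for all $k$.
\end{condition}

This is the upper half of the tuning condition in \cite{lyu}. To describe the initialization, associate with a weight $\Omega_j\succ0$ the quantities
\[
B_j=(\Sigma_j^*)^{1/2}\Omega_j(\Sigma_j^*)^{1/2},\qquad c_j=\tr(B_j)/m_j.
\]
For $\kappa\ge1$, call $\Omega_j$ \emph{$\kappa$-admissible} if it is nonrandom, $c_j\ge1/\kappa$ and $\|B_j\|_2\le\kappa c_j$.

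\begin{condition}[Initialization]\label{con:init}
There is a constant $\kappa$ such that every $\Omega_j^{(0)}$ is $\kappa$-admissible.
\end{condition}

The true matrix $\Omega_j^*$ is always admissible. Under \eqref{eq:norm} we have $\Sigma_j^*\succeq I$, so the identity matrix is $\kappa$-admissible whenever $\Sigma_j^*$ has condition number at most $\kappa$.

\begin{theorem}\label{thm:general}
Under \eqref{eq:norm} and Conditions~\ref{con:tuning} and~\ref{con:init}, the output of Algorithm 1 satisfies
\[
\|\hO_k-\Omega_k^*\|_F=O_P\Big(\max_{j\le k}r_j\Big),\qquad k=1,\ldots,K.
\]
If the $k$-th update instead uses the weights $\Omega_j^{(0)}$ for all $j\ne k$, its error is $O_P(r_k)$.
\end{theorem}

For example, let the $m_j$ tend to infinity at the same order, with $s_j=O(m_j)$. The $r_j$ are then comparable, so Algorithm 1 satisfies \eqref{eq:rate} in every mode. For $K\ge3$ it is consistent with $n=1$, which is the consequence emphasized in \cite{lyu}.

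The theorem of \cite{lyu} uses the ball $\mathbb B(\Omega_j^*)=\{\Omega\succ0:\|\Omega-\Omega_j^*\|_F\le\alpha\}$, for a constant $\alpha$, and the following condition.

\begin{condition}[Bounded Eigenvalues]\label{con:eigen}
There is a constant $C_1>0$ such that the spectrum of every $\Sigma_k^*$ lies in $[C_1,1/C_1]$.
\end{condition}

\begin{theorem}[Main theorem of \cite{lyu}]\label{thm:main}
Assume \eqref{eq:norm} and Conditions~\ref{con:tuning} and~\ref{con:eigen}. For any fixed positive definite initialization, and in particular for one with $\Omega_j^{(0)}\in\mathbb B(\Omega_j^*)$, the output of Algorithm 1 satisfies
\[
\|\hO_k-\Omega_k^*\|_F=O_P\Bigg(\sqrt{\frac{m_k(m_k+s_k)\log m_k}{nm}}\Bigg),\qquad k=1,\ldots,K.
\]
\end{theorem}

\begin{remark}\label{rem:fixed}
Throughout, ``fixed'' may be read in a weak sense: the matrices are nonrandom, and their traces stay bounded away from zero along the sequence of models. Some such convention is needed in \cite{lyu} too. For $\alpha\ge1$ the ball contains $\epsilon\Omega_j^*$ for every $\epsilon\in(0,1)$, and letting $\epsilon\to0$ fast enough makes the first update diagonal, by \eqref{eq:kkt}. An initialization drawn from a fixed distribution, independently of the data, is covered by conditioning on it.
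\end{remark}

\subsection{Estimation Error in Growing Dimensions}\label{sec:growing}

When the dimensions grow at different speeds, an early update can spoil a later one. Thus the maximum in Theorem~\ref{thm:general} cannot in general be replaced by $r_k$.

\begin{proposition}\label{prop:example}
There is a sequence of models with $K=2$, satisfying \eqref{eq:norm} and Condition~\ref{con:init}, in which both $\Sigma_j^*$ are multiples of the identity and $\|\Omega_j^{(0)}-\Omega_j^*\|_F\le1/2$, but for which $\|\hO_2-\Omega_2^*\|_F$ is not $O_P(r_2)$ under any tuning allowed by Condition~\ref{con:tuning}.
\end{proposition}

The other way to let the dimensions grow is to keep Condition~\ref{con:eigen} and abandon \eqref{eq:norm}. In that setting the argument of \cite{lyu} treats an update with fixed weights. It uses that $r_k\to0$ and that the constant in the lower bound on $\lambda_k$ is large. Under the same requirements we recover its conclusions, including \cite[Theorem 3.4]{lyu}.

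\begin{theorem}\label{thm:unnormalized}
Assume Conditions~\ref{con:tuning} and~\ref{con:eigen} and $r_k\to0$, but not \eqref{eq:norm}. Let $\hM$ be the update \eqref{eq:update} with fixed weights $\Omega_j\in\mathbb B(\Omega_j^*)$, and put $c=\prod_{j\ne k}c_j$. There is a constant $L$, not depending on $C_2$, such that if $\lambda_k\ge L\sqrt{\log m_k/(nmm_k)}$, then
\[
\|\hM-\Omega_k^*/c\|_F=O_P(r_k),\qquad
\bigg\|\frac{\hM}{\|\hM\|_F}-\frac{\Omega_k^*}{\|\Omega_k^*\|_F}\bigg\|_F=O_P\Big(\frac{r_k}{\sqrt{m_k}}\Big).
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

One iteration of Tlasso suffices because every step of an update respects relative error in the semidefinite order. In this argument sparsity serves only to bound the bias of the penalty, which explains why no lower bound on $\lambda_k$ is needed. The penalty's ability to remove noise appears in Theorem~\ref{thm:unnormalized}, where the normalized error is smaller by a factor $\sqrt{m_k}$. We therefore make no claim that $r_k$ is minimax for matrices of unit norm. The support recovery and testing results of \cite{lyu} are separate theorems and are not treated here.

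{\small
\begin{thebibliography}{99}

\bibitem{banerjee} O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} 9 (2008), 485--516.

\bibitem{franks} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54 (2026), 93--119.

\bibitem{hecheng} H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.

\bibitem{he2014} S. He, J. Yin, H. Li and X. Wang. Graphical model selection and estimation for high dimensional tensor data. \emph{J. Multivariate Anal.} 128 (2014), 165--185.

\bibitem{idel} M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.

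\bibitem{leng} C. Leng and C. Y. Tang. Sparse matrix graphical models. \emph{J. Amer. Statist. Assoc.} 107 (2012), 1187--1200.

\bibitem{liu} J. Liu, Z. Lu, L. Zhou, L. Feng and Z. Wang. Tensor elliptical graphic model. arXiv:2508.00333, 2025.

\bibitem{lyu} X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang and G. Cheng. Tensor graphical model: Non-convex optimization and statistical inference. arXiv:1609.04522, 2016.

\bibitem{min} K. Min, Q. Mai and X. Zhang. Fast and separable estimation in high-dimensional tensor Gaussian graphical models. \emph{J. Comput. Graph. Statist.} 31 (2022), 294--300.

\bibitem{ravikumar} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5 (2011), 935--980.

\bibitem{rothman} A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2 (2008), 494--515.

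\bibitem{sra} S. Sra and R. Hosseini. Conic geometric optimisation on the manifold of positive definite matrices. arXiv:1312.1039, 2013.

\bibitem{khare} H. Sun and K. Khare. High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741, 2025.

\bibitem{suntan} Q. Sun, K. M. Tan, H. Liu and T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158, 2017.

\bibitem{sun2015} W. Sun, Z. Wang, H. Liu and G. Cheng. Non-convex statistical optimization for sparse tensor graphical model. \emph{Adv. Neural Inf. Process. Syst.} 28 (2015), 1081--1089.

\bibitem{thompson} A. C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc. Amer. Math. Soc.} 14 (1963), 438--443.

\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012, 210--268.

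\end{thebibliography}
}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}
{\Large Supplementary Material}
\end{center}

Section~\ref{sec:proofs} proves Theorems~\ref{thm:general} and~\ref{thm:main} from the two lemmas of Section~\ref{sec:lemmas}. Section~\ref{sec:extra} proves the complementary results of \S\ref{sec:growing}.

\section{Proof of Main Theorems}\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Let $r=\max_{j\le k}r_j$. The error never exceeds $2$, so the claim is trivial along any subsequence on which $r$ is bounded away from zero. We may therefore assume $r\to0$. By (R3), it suffices to show that $\hO_k\approx\Omega_k^*$ at rate $r$. By induction on $k$, we may suppose that $\hO_j\approx\Omega_j^*$ for all $j<k$.

Let $S$ be the matrix in the $k$-th update. Let $S^0$ be the same matrix with each weight $\hO_j$, $j<k$, replaced by $\Omega_j^*$. The weights of $S^0$ are $\kappa$-admissible, and for them $c:=\prod_{j\ne k}c_j\ge\kappa^{1-K}$. We have
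\[
S\approx S^0\approx c\,\Sigma_k^*.
\]
The first relation follows from (R1) and (R2). The second follows from Lemma~\ref{lem:noise}, since $m_k/N_k\le r^2/\log2$.

The matrix $\Omega_k^*$ has $m_k+s_k$ nonzero entries and unit Frobenius norm, so $\|\Omega_k^*\|_1\le\sqrt{m_k+s_k}$. Lemma~\ref{lem:penalty} and Condition~\ref{con:tuning} give
\[
\pm m_k\lambda_kZ\preceq m_k\lambda_k\sqrt{m_k+s_k}\;\Sigma_k^*\preceq C_2\kappa^{K-1}r\cdot c\,\Sigma_k^*.
\]
Inserting the last two displays into \eqref{eq:kkt} yields $\hM^{-1}\approx c\,\Sigma_k^*$. Hence $c\hM\approx\Omega_k^*$ by (R1), and $\hO_k=c\hM/\|c\hM\|_F\approx\Omega_k^*$ by (R3).

If the update uses only initial weights, the same argument applies with $S^0=S$ and $r=r_k$, and no induction is needed.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By \eqref{eq:norm} and Condition~\ref{con:eigen}, $1=\|\Omega_j^*\|_F^2\ge m_jC_1^2$. Thus $2\le m_j\le C_1^{-2}$ for all $j$, and so $\max_jr_j=O(r_k)$. For the initial weights,
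\[
\|B_j\|_2\le\tr(B_j)\le C_1^{-2}c_j,\qquad c_j\ge C_1^3\tr(\Omega_j^{(0)}).
\]
Therefore Condition~\ref{con:init} holds, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Proof of Key Lemmas}\label{sec:lemmas}

The first lemma turns an entrywise bound into a bound in the semidefinite order.

\begin{lemma}\label{lem:penalty}
If $\Omega\succ0$ and $Z$ is symmetric with $\|Z\|_\infty\le1$, then $\pm Z\preceq\|\Omega\|_1\,\Omega^{-1}$.
\end{lemma}

\begin{proof}
For a vector $x$ with sign vector $\sigma$, the Cauchy--Schwarz inequality gives
\[
|x^\top Zx|\le(\sigma^\top x)^2\le(\sigma^\top\Omega\sigma)(x^\top\Omega^{-1}x)\le\|\Omega\|_1\,x^\top\Omega^{-1}x.\qedhere
\]
\end{proof}

The second lemma is the standard spectral norm bound for a Gaussian sample covariance, with weights.

\begin{lemma}\label{lem:noise}
Let $S$ be given by \eqref{eq:update} with $\kappa$-admissible weights. Put $p=m_k$, $N=N_k$, $c=\prod_{j\ne k}c_j$ and
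\[
H=c^{-1}(\Omega_k^*)^{1/2}S(\Omega_k^*)^{1/2}-I.
\]
If $p/N\to0$, then $\|H\|_2=O_P(\sqrt{p/N})$. That is, $S\approx c\,\Sigma_k^*$ at rate $\sqrt{p/N}$.
\end{lemma}

\begin{proof}
Let $\gamma=\kappa^{K-1}$ and $B=\bigotimes_{j\ne k}B_j$, so that $\tr(B)=cN/n$ and $\|B\|_2\le\gamma c$. By \eqref{eq:unfold}, $H+I=(cN)^{-1}\sum_iG_iBG_i^\top$. Diagonalizing $B$ and using the rotation invariance of the $G_i$, we obtain
\[
H=\sum_{l=1}^Nw_l(g_lg_l^\top-I),\qquad\sum_lw_l=1,\quad0\le w_l\le\gamma/N,
\]
with nonrandom $w_l$ and independent $g_l\sim\mathrm N(0,I_p)$. For $\xi\sim\mathrm N(0,1)$ and $|x|\le1/4$, we have $\EE e^{x(\xi^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$. Since $\sum_lw_l^2\le\gamma/N$, every unit vector $u$ satisfies
\begin{equation}\label{eq:mgf}
\EE\exp(t|u^\top Hu|)\le2\exp(2\gamma t^2/N),\qquad0\le t\le N/(4\gamma).
\end{equation}
The unit sphere has a $1/4$-net $\mathcal N$ with at most $9^p$ points, and $\|H\|_2\le2\max_{u\in\mathcal N}|u^\top Hu|$ \cite[Lemmas 5.2 and 5.4]{vershynin}. Take $t=\sqrt{Np}$, which is eventually allowed in \eqref{eq:mgf}. By Jensen's inequality,
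\[
\EE\|H\|_2\le\frac2t\log\sum_{u\in\mathcal N}\EE e^{t|u^\top Hu|}
\le\frac2t\big(\log(2\cdot9^p)+2\gamma p\big)\le(6+4\gamma)\sqrt{p/N}.\qedhere
\]
\end{proof}

\section{Proof of Complementary Results}\label{sec:extra}

\begin{proof}[\bf Proof of Proposition~\ref{prop:example}]
Take $m_1=p\to\infty$, $m_2=2$, $n=p^2$ and
\[
\Omega_1^*=\Omega_1^{(0)}=I_p/\sqrt p,\qquad\Omega_2^*=I_2/\sqrt2,\qquad\Omega_2^{(0)}=\mathrm{diag}(3/2,1/2)/\sqrt2.
\]
Then $r_2$ is of order $p^{-3/2}$. The columns of $(2p)^{-1/4}\mathcal T_i$ are independent standard normal vectors $x_i$ and $y_i$. Put $U=n^{-1}\sum_ix_ix_i^\top-I$ and $V=n^{-1}\sum_iy_iy_i^\top-I$. By Lemma~\ref{lem:noise} with $K=1$, both have spectral norm $O_P(p^{-1/2})$. In probability,
\begin{equation}\label{eq:limits}
\|U\|_F^2\to1,\qquad\|V\|_F^2\to1,\qquad\tr(UV)\to0,\qquad\tr(U-V)\to0.
\end{equation}
Indeed, $\|U\|_F^2$ is the average of the $p^2$ variables $nU_{ab}^2$. These have mean $1+\delta_{ab}$ and bounded variance, and two of them are independent when their index sets are disjoint. The average therefore has variance $O(1/p)$, and the same holds for $V$. Given $U$, the variable $\tr(UV)$ is centered with variance $2\|U\|_F^2/n$. Finally, $\tr(U-V)$ is centered with variance $4p/n$.

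In the first update $S=\sqrt p\,(I+\frac34U+\frac14V)$. By \eqref{eq:kkt}, $\hO_1$ is proportional to $P=(I+D)^{-1}$, where
\[
D=\tfrac34U+\tfrac14V+F,\qquad\|F\|_F=\|\sqrt p\,\lambda_1Z\|_F=O\big(\sqrt{\log p/p}\big).
\]
Thus $\|D\|_2=O_P(\sqrt{\log p/p})$. From $P=I-D+D^2P$ and \eqref{eq:limits},
\[
\tr\big(P(U-V)\big)=\tr(U-V)-\tr\big(D(U-V)\big)+O_P\big(p^{-1/2}\log p\big)=-\tfrac12+o_P(1).
\]
In the second update $Z$ has zero diagonal, so the diagonal of $\hO_2^{-1}$ is proportional to that of $S$. The formula for a $2\times2$ inverse then gives
\[
\frac{[\hO_2]_{22}}{[\hO_2]_{11}}
=\frac{[\hO_2^{-1}]_{11}}{[\hO_2^{-1}]_{22}}
=\frac{\tr(P(I+U))}{\tr(P(I+V))}
=1-\frac{1+o_P(1)}{2p}.
\]
An error of order $O_P(r_2)$ would make this ratio $1+O_P(p^{-3/2})$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:unnormalized}]
Since $\|B_j-I\|_F\le\alpha/C_1$, we have
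\[
\max\Big\{1-\frac{\alpha}{C_1\sqrt{m_j}},\ \frac{C_1\tr(\Omega_j)}{m_j}\Big\}\le c_j\le\|B_j\|_2\le1+\frac\alpha{C_1}.
\]
The maximum is bounded away from zero, by its first term for large $m_j$ and by its second term otherwise. So the weights are $\kappa$-admissible for a constant $\kappa$, and $c$ is bounded above and away from zero. Write $p=m_k$, $N=N_k$, $\rho=p\lambda_k$ and
\[
M=\Omega_k^*/c,\qquad\Delta=\hM-M,\qquad E=S-M^{-1},\qquad R_{ab}=(|E_{ab}|-\rho)_+.
\]

By \eqref{eq:kkt}, $M^{-1}\Delta\hM^{-1}=M^{-1}-\hM^{-1}=-(E+\rho Z)$. Off the support of $M$ we have $Z_{ab}\Delta_{ab}=|\Delta_{ab}|$, so $-(E_{ab}+\rho Z_{ab})\Delta_{ab}\le R_{ab}|\Delta_{ab}|$. On the support, the same expression is at most $(R_{ab}+2\rho)|\Delta_{ab}|$. Therefore
\[
\frac{\|\Delta\|_F^2}{\|M\|_2\|\hM\|_2}
\le\|M^{-1/2}\Delta\hM^{-1/2}\|_F^2
=-\tr\big((E+\rho Z)\Delta\big)
\le\big(\|R\|_F+2\rho\sqrt{p+s_k}\big)\|\Delta\|_F.
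\]
Since $\rho\sqrt{p+s_k}\le C_2r_k$, it follows that
\begin{equation}\label{eq:self}
\|\Delta\|_F\le\|M\|_2\big(\|R\|_F+2C_2r_k\big)\big(\|M\|_2+\|\Delta\|_F\big).
\end{equation}

It remains to bound $R$. With $H$ as in Lemma~\ref{lem:noise}, $E=c(\Sigma_k^*)^{1/2}H(\Sigma_k^*)^{1/2}$. Polarization gives $|E_{ab}|\le(c/C_1)(|u^\top Hu|+|v^\top Hv|)$ for two nonrandom unit vectors $u$ and $v$. By \eqref{eq:mgf} and the Cauchy--Schwarz inequality, there is a constant $C$ such that $\EE e^{t|E_{ab}|}\le2e^{Ct^2/N}$ for $0\le t\le N/C$. Take $t=\sqrt{N\log p}$, which is eventually allowed because $r_k\to0$, and take $L=C+2$. Then $t\rho\ge L\log p$, and the inequality $x_+^2\le t^{-2}e^{tx}$ gives
\[
\EE\|R\|_F^2\le\frac{2p^{2+C-L}}{N\log p}=O(r_k^2).
\]
As $\|M\|_2$ is bounded and $r_k\to0$, \eqref{eq:self} now yields $\|\Delta\|_F=O_P(r_k)$. By the triangle inequality, the normalized matrices differ by at most $2\|\Delta\|_F/\|M\|_F$, and $\|M\|_F\ge C_1\sqrt p/c$.
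\end{proof}

\end{document}
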